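# Detecting Convex Bodies in Noise: The Exact Risk and the Price of an Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**—Arias-Castro, Donoho, and Huo found, to first order, the amplitude at which a geometric object becomes detectable in white Gaussian noise. We sharpen their main theorem in two respects.

i) We determine the whole minimax risk curve, with a finite-sample error bound. It is a Gaussian tail, centered at an amplitude determined by the number of placements of the object and the Shannon capacity of its set of shapes.

ii) For all convex bodies of inradius at least $r\ge\log n$ in a $d$-dimensional image of side $n\gg r$, we show that this center is $a+(\kappa_d+o(1))a^{(d-3)/(d+1)}$, where $a^2=2\lfloor (d+1)^2/4\rfloor\log(n/r)$ and $0<\kappa_d<\infty$.

The price of an unknown convex shape therefore vanishes in the plane, tends to a positive constant in dimension three, and diverges in higher dimensions. The constant $\kappa_d$ comes from the affine isoperimetric inequality. A multiscale detector attains the risk curve, in nearly linear time for planar images.

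**Index Terms**—Affine surface area, channel capacity, convex bodies, minimax detection, multiscale geometric analysis.

## I. INTRODUCTION

IMAGINE a $d$-dimensional array of noisy measurements that may contain one faint object. The object is convex, but its position, size, orientation, and shape are unknown. Two examples are the following.

- *Particles in Micrographs.* A grain appears as a faint convex patch, with no reason to be exactly a disk or a rectangle.
- *Inclusions in Volume Data.* A defect in a solid may be round, flat, or needle-like, and may point in any direction.

The main result of Arias-Castro, Donoho, and Huo [1, Theorems 4.1 and 4.2] concerns classes of objects with effective dimension $n^e$. Their detection threshold is $(1+o(1))\sqrt{2e\log n}$, and a multiscale algorithm reaches it in $n^{e+o(1)}$ flops. Those authors left open the behavior at the threshold. They also found the same threshold for parametric and nonparametric classes, and suspected that the difference lay in second-order terms. This paper finds the behavior at the threshold and, for convex bodies, the sharp second-order term.

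### A. Convex Body Detection

Fix $d\ge2$ and divide $[0,n]^d$ into unit pixels. For a set $S$, let $\xi_S$ be the array of $\ell^2$ norm 1 whose entry at pixel $v$ is proportional to $|S\cap v|$. We observe
$$X=A\xi_S+Z,$$
where $Z$ is standard Gaussian white noise. Write $P_\theta$ for the law of $\theta+Z$, and $\Phi$ for the standard normal distribution function.

**Definition 1.1:** The **risk** of a possibly randomized test, over a class $\mathcal S$ at amplitude $A$, is
$$P_0\{\text{reject}\}+\sup_{S\in\mathcal S}P_{A\xi_S}\{\text{accept}\}.$$
The **minimax risk** $R(A)$ is its infimum over all tests.

Let $\mathbb K_{n,r}$ be the class of all convex bodies in $[0,n]^d$ that contain a ball of radius $r$. Put
$$e_d=\left\lfloor \frac{(d+1)^2}{4}\right\rfloor,\qquad a_n=\sqrt{2e_d\log(n/r)}.$$

**Theorem 1.2:** Let $r=r_n$ satisfy $\log n\le r=o(n)$. There is a sequence $\tau_n$ such that the minimax risk over $\mathbb K_{n,r}$ obeys
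$$\sup_{A\ge0}|R(A)-\Phi(\tau_n-A)|=O\big(a_n^{-1/d}\sqrt{\log a_n}\big),\tag{1.1}$$
and
$$\tau_n=a_n+(\kappa_d+o(1))\,a_n^{(d-3)/(d+1)}.\tag{1.2}$$
The constant $\kappa_d\in(0,\infty)$ depends only on $d$ and is given by (4.2).

In words, the amplitude needed for a fixed risk $\alpha\in(0,1)$ is $\tau_n-\Phi^{-1}(\alpha)$, up to an error of the order in (1.1). In every dimension, including $d=2$, that error is negligible against the second term of (1.2). This term is the cost of not knowing the shape, since it is absent for the class of ellipsoids (Section VI).

**TABLE I** (the case $r=\log n$)

| $d$ | First-order threshold | Price of shape | Limit of the price |
|---|---|---|---|
| 2 | $\sqrt{4\log n}$ | $\kappa_2a_n^{-1/3}$ | $0$ |
| 3 | $\sqrt{8\log n}$ | $\kappa_3$ | $\kappa_3$ |
| 4 | $\sqrt{12\log n}$ | $\kappa_4a_n^{1/5}$ | $\infty$ |

**Theorem 1.3:** Under the same assumptions, there is a randomized test, not depending on $A$, whose risk obeys (1.1) and which processes the data in $n^{e_d+o(1)}$ flops.

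Flop counts exclude the design of the test, which is done once and does not involve the data.

### B. The Information Viewpoint

We separate an object into a *frame*, which is a coarse affine placement, and a *shape* within that frame. The argument has three components.

1) *Frames.* There are about $(n/r)^{e_d}$ distinguishable frames. For $d\ge3$, long thin objects make this exponent larger than $d$.
2) *Shape information.* At amplitude $A$, the shapes form the input set of a Gaussian channel with some capacity $I(A)$. The risk curve is centered at a solution of
$$\tau^2/2=e_d\log(n/r)+I(\tau).\tag{1.3}$$
3) *Affine geometry.* The information carried by a convex boundary is governed by its affine surface area. Ellipsoids maximize this at fixed volume, which gives $I(A)\sim\kappa_dA^{2(d-1)/(d+1)}$.

Section II collects facts about capacity. Section III gives the abstract theorems, which are not specific to convex sets. Section IV evaluates $I(A)$, Section V proves Theorems 1.2 and 1.3, and Section VI treats related classes.

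### C. Related Work

*1) Detection:* Scale-dependent calibration and averaged likelihood ratios were developed by Dümbgen and Spokoiny [2] and Chan and Walther [3]. For axis-aligned rectangles, Kabluchko [4] found the null limit of the scan statistic. Sharpnack and Arias-Castro [5] found its Gaussian power curve, for sides much longer than $\log n$, and gave fast versions. Related power expansions appear in [6]. In these problems the shape contributes no power of $\log n$ to the squared threshold. Abdalla, Paouris, and Vershynin [7] treat general signal sets, up to constant factors and under regularity conditions.

The closest nonparametric result we know is that of Arias-Castro, Candès, and Durand [8, Theorem 1]. For bi-Lipschitz images of a ball, they show that a scan over a net succeeds when the amplitude exceeds the first-order threshold $a$ by slightly more than $a^{1-2/d}$ in order. Their lower bound uses disjoint balls and lies below $a$, so it does not show that shape costs anything. We know of no earlier matching second-order lower bound for a nonparametric class of shapes.

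*2) Borrowed Ideas:* Multiscale nets and generators come from [1]. Recursive fast integration comes from Brandt and Dym [9], and three-dimensional beamlets from Donoho and Levi [10]. The needle-in-a-haystack problem and the truncated second-moment method are classical [11], [12]. Bounding information by covering numbers follows Yang and Barron [13]. Concentration of the information density is a standard tool in channel coding [14]. The *order* of $I(A)$ corresponds to the known rate for estimating a convex set [15]. The derivation of affine surface area by localizing to paraboloids is modeled on Gruber [16] and Ludwig and Reitzner [17].

### D. Contributions

- *Exact Risk.* Theorem 3.1 replaces the first-order threshold of [1] by a two-sided, finite-sample formula for the risk.
- *Effective Dimension.* Every example in [1] has $e=d$. Unrestricted convex bodies have $e=e_d$.
- *Sharp Price of Shape.* We obtain the second-order term with matching constants, and a phase transition at $d=3$. The constant is given by a variational formula; we have no closed form for it.

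## II. THE CAPACITY OF A SET OF SIGNALS

Throughout, $C$ and $c$ denote positive constants that may depend on $d$. The unit ball is $B$, its volume is $\omega_d$, and
$$m=d-1,\qquad p=\frac{d-1}{d+1}.$$

Let $\Theta$ be a subset of a Hilbert space. For a finitely supported prior $\pi$ on $\Theta$, put $P_\pi=\sum\pi(\theta)P_\theta$, working in the span of the support. Define
$$\operatorname{Cap}(\Theta)=\sup_\pi\sum_\theta\pi(\theta)\,\mathrm{KL}(P_\theta\|P_\pi).$$
This is the largest mutual information between $\theta$ and $\theta+Z$. It increases with $\Theta$ and depends only on the pairwise distances in $\Theta$.

**Lemma 2.1:**

a) A linear map of norm at most 1 does not increase capacity. Also, $\operatorname{Cap}(\Theta_1\times\Theta_2)=\operatorname{Cap}(\Theta_1)+\operatorname{Cap}(\Theta_2)$.

b) $\operatorname{Cap}(\bigcup_{i\le N}\Theta_i)\le\log N+\max_i\operatorname{Cap}(\Theta_i)$. A subset of a ball of radius $\rho$ has capacity at most $\rho^2/2$.

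c) If each point of $\Theta'$ is within $\rho$ of a point of $\Theta$, then $\sqrt{\operatorname{Cap}(\Theta')}\le\sqrt{\operatorname{Cap}(\Theta)}+\rho/\sqrt2$.

d) For finite $\Theta$, an optimal prior obeys $\mathrm{KL}(P_\theta\|P_\pi)\le\operatorname{Cap}(\Theta)$ on $\Theta$, with equality on its support. For bounded $\Theta$ in a Euclidean space, some finitely supported prior obeys $\mathrm{KL}(P_\theta\|P_\pi)\le\operatorname{Cap}(\Theta)+1$ on $\Theta$.

*Proof:* Part a) is data processing and the additivity of parallel channels. For b), condition on the index $i$. For a ball, use that mutual information is at most the average divergence from the Gaussian law at the center.

For c), fix $0<t<1$ and let $\Theta''$ be the ball of radius $\rho$ about $0$. The contraction $(x,y)\mapsto\sqrt{1-t}\,x+\sqrt t\,y$ maps $(\Theta/\sqrt{1-t})\times(\Theta''/\sqrt t)$ onto a superset of $\Theta'$. Gaussian mutual information is concave in the signal-to-noise ratio [18] and vanishes at zero. Hence
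$$\operatorname{Cap}(\Theta')\le\frac{\operatorname{Cap}(\Theta)}{1-t}+\frac{\rho^2}{2t}.$$
Now minimize over $t$.

The first claim in d) is the optimality condition for capacity [19, Theorem 4.5.1]. For the second, apply it to a fine finite net of $\Theta$. This suffices because
$$\mathrm{KL}(P_\theta\|P_\pi)=-E\log\sum_{\theta'}\pi(\theta')\exp\big(\langle\theta',Z\rangle-\|\theta'-\theta\|^2/2\big)$$
is Lipschitz in $\theta\in\Theta$, with constant $\operatorname{diam}\Theta$. $\square$

## III. AN ABSTRACT FRAMEWORK

Let $\Xi=\{\xi_S:S\in\mathcal S\}$ be any set of unit vectors with nonnegative entries. Fix numbers
$$\tau\ge6,\qquad \frac{\log\tau}{\tau}\le\epsilon\le\frac12.$$
A *cluster* is a nonempty subset of $\Xi$ of $\ell^2$ diameter at most $\epsilon$.

### A. The Exact Risk

**[ER-1]** *Covering.* $\Xi$ is a union of $M$ clusters $\Xi_i$, each obeying
$$\log M+\operatorname{Cap}(\tau\Xi_i)\le\tau^2/2+\epsilon\tau.$$

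**[ER-2]** *Packing.* $\Xi$ contains $M'$ clusters $\Xi_i'$, each obeying
$$\log M'+\operatorname{Cap}(\tau\Xi'_i)\ge\tau^2/2-\epsilon\tau.$$
Vectors from different clusters have inner product at most $\epsilon^2/\tau^2$.

The following is proved in Appendix I.

**Theorem 3.1:** There is an absolute constant $C$ such that, for all $A\ge0$,
$$R(A)\le\Phi(\tau-A)+C\epsilon\sqrt{\log(1/\epsilon)}\quad\text{under [ER-1]},\tag{3.1}$$
$$R(A)\ge\Phi(\tau-A)-C\epsilon\sqrt{\log(1/\epsilon)}\quad\text{under [ER-2]}.\tag{3.2}$$

### B. Algorithmic Complexity

**[FT]** *Fast Transform.* Each $\xi\in\Xi$ has a surrogate $\tilde\xi$, a nonnegative unit vector with $\|\tilde\xi-\xi\|\le\epsilon/\tau$. After $W_0$ flops of preliminary work on $X$, each $\langle\tilde\xi,X\rangle$ costs at most $W_1\ge1$ flops.

The following is proved in Appendix II.

**Theorem 3.2:** Under [ER-1] and [FT], with $\epsilon\le1/4$, a single randomized test has risk bounded as in (3.1) for all $A$. It uses $W_0+O(W_1M\exp(C\epsilon^2\tau^2))$ flops.

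### C. First Consequences

Theorem 3.1 contains the threshold assertion of [1, Theorem 4.1]. Condition [DT-2] of that paper covers $\Xi$, for each fixed small $\epsilon$, by $n^{e+o(1)}$ clusters. Each has $\operatorname{Cap}(\tau\Xi_i)\le\epsilon^2\tau^2/2$. So for each $\eta>0$ and all small enough $\epsilon$, [ER-1] holds eventually with $\tau=(1+\eta)\sqrt{2e\log n}$. The $n^{e-o(1)}$ orthogonal arrays of [DT-3] give [ER-2] with $\tau=(1-\eta)\sqrt{2e\log n}$. No bound on the cardinality of $\Xi$ is needed.

The boundary case left open after [1, Theorem 1.2] also follows.

**Corollary 3.3:** For line segments joining pixel corners in an $n$-by-$n$ image, with $|S\cap v|$ denoting length,
$$\sup_A\big|R(A)-\Phi(2\sqrt{\log n}-A)\big|=O\big((\log\log n)^{3/2}/\sqrt{\log n}\big).$$

*Proof:* Take $\tau=2\sqrt{\log n}$. The $n^2$ pixel diagonals give [ER-2]. By [1, Lemma 6.5], for small $h>0$ the segment arrays are covered by $h^{-C}n^2\log n$ balls of radius $h$. Taking $h=1/\tau$ gives [ER-1] with $\epsilon=C'(\log\tau)/\tau$. $\square$

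## IV. THE INFORMATION IN A CONVEX SHAPE

Let $\mathcal K_0$ be the class of convex bodies $K\subset\beta B$ with $|K|\ge\omega_d$, where $\beta=\beta_d\ge3$ is the constant of Lemma 5.1. This class is compact in the Hausdorff metric. Put
$$u_K=1_K/\sqrt{|K|}\in L^2(\mathbb R^d),\qquad I(A)=\operatorname{Cap}\{Au_K:K\in\mathcal K_0\}.$$

**Theorem 4.1:** $I(A)\sim\kappa_dA^{2p}$ as $A\to\infty$.

We use two classical results.

- *Entropy* [20]. The convex subsets of a fixed ball in $\mathbb R^d$ have Hausdorff $\eta$-entropy $O(\eta^{-m/2})$. The same bound holds in the supremum norm for uniformly bounded, uniformly Lipschitz convex functions on a bounded convex subset of $\mathbb R^m$.
- *Affine isoperimetry* [21], [22, Section 10.5]. The affine surface area $\Omega(K)$ is the integral over $\partial K$ of the generalized Gauss curvature raised to the power $1/(d+1)$. The graph of a convex function $f$ over a set $O$ contributes $\int_O(\det D^2f)^{1/(d+1)}$, where $D^2f$ is the almost everywhere defined Alexandrov Hessian. Every convex body obeys
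$$\Omega(K)\le d\,\omega_d^{2/(d+1)}|K|^p,\tag{4.1}$$
with equality exactly for ellipsoids.

### A. A Cell Problem

For a family $\mathcal F$ of sets, let $\mathcal C(s,\mathcal F,U)=\operatorname{Cap}\{\sqrt s\,1_{F\cap U}:F\in\mathcal F\}$. We omit $U$ when it is the whole space. For a bounded family of functions we use the same notation, applied to truncated epigraphs over $U$. The squared distances are then $s\int_U|f-f'|$. By Lemma 2.1a), $\mathcal C$ is nondecreasing in $s$ and in $U$, and subadditive in $U$.

Let $Q=[-1/2,1/2]^m$ and $g_0(y)=|y|^2/2$. Let $\mathcal F_0$ consist of the convex functions on $\mathbb R^m$ that equal $g_0$ outside a compact subset of the interior of $Q$. Write $\mathcal C_0(s)=\mathcal C(s,\mathcal F_0,Q)$, and define
$$\gamma_d=\sup_{s>0}\frac{\mathcal C_0(s)}{s^p},\qquad \kappa_d=d\,\omega_d^{2/(d+1)}\gamma_d.\tag{4.2}$$

**Lemma 4.2:** $0<\gamma_d<\infty$, and $\mathcal C_0(s)\sim\gamma_ds^p$ as $s\to\infty$.

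*Proof:* Let $\mathcal F$ be any uniformly bounded, uniformly Lipschitz family of convex functions on a bounded convex domain. For measurable subsets $U$ of the domain,
$$\mathcal C(s,\mathcal F,U)\le C_{\mathcal F}\,(s|U|)^p.\tag{4.3}$$
Indeed, Lemma 2.1b) bounds the left side by $O(\eta^{-m/2})+s|U|\eta/2$. When $s|U|\ge1$, take $\eta=(s|U|)^{-2/(m+2)}$. When $s|U|<1$, a single ball gives the bound $O(s|U|)$.

The family $\mathcal F_0$ is of this kind on $Q$, since along any line the slopes of a member lie between those of $g_0$ where the line enters and leaves $Q$. So $\gamma_d<\infty$. As $\mathcal F_0$ has more than one member, $\gamma_d>0$.

Now divide $Q$ into $k^m$ equal cubes with centers $y_j$. For any $f_j\in\mathcal F_0$, the function
$$g_0(y)+k^{-2}\sum_j(f_j-g_0)(k(y-y_j))$$
is locally convex, and so belongs to $\mathcal F_0$. Additivity gives $\mathcal C_0(k^{m+2}s)\ge k^m\mathcal C_0(s)$. Since $\mathcal C_0$ is nondecreasing and $p=m/(m+2)$, we get $\liminf_{t\to\infty}\mathcal C_0(t)/t^p\ge\mathcal C_0(s)/s^p$ for every $s$. $\square$

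### B. From Cells to Bodies

The next two lemmas are proved in Appendix III. Neighborhoods are taken among convex bodies, in the Hausdorff metric.

**Lemma 4.3:** For each convex body $K$ and each $\zeta>0$, there is a neighborhood $\mathcal N$ of $K$ with $\mathcal C(s,\mathcal N)\le(\gamma_d\Omega(K)+\zeta)s^p$ for all $s$.

**Lemma 4.4:** Each neighborhood $\mathcal N$ of $2B$ obeys $\liminf_{s\to\infty}s^{-p}\mathcal C(s,\mathcal N)\ge\gamma_d\Omega(2B)$.

### C. Proof of Theorem 4.1

Suppose the bodies in $\mathcal N\subset\mathcal K_0$ have volumes in $[v_1,v_2]$. Split $\mathcal N$ into $O(A)$ parts, on each of which $A/\sqrt{|K|}$ is within 1 of a constant $b\in[A/\sqrt{v_2},A/\sqrt{v_1}]$. On such a part, $\|Au_K-b1_K\|=O(1)$. Lemma 2.1 therefore gives
$$\sqrt{\mathcal C(A^2/v_2,\mathcal N)}-O(\sqrt{\log A})\le\sqrt{\operatorname{Cap}\{Au_K:K\in\mathcal N\}}\le\sqrt{\mathcal C(A^2/v_1,\mathcal N)}+O(\sqrt{\log A}).$$

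Give each $K\in\mathcal K_0$ the neighborhood of Lemma 4.3, shrunk so that all volumes in it exceed $(1-\zeta)|K|$. Finitely many of these cover $\mathcal K_0$. Apply Lemma 2.1b) and let $\zeta\to0$. By (4.1),
$$\limsup_{A\to\infty}A^{-2p}I(A)\le\gamma_d\sup_K\frac{\Omega(K)}{|K|^p}=\kappa_d.$$
Conversely, small neighborhoods of $2B$ lie in $\mathcal K_0$. Applying Lemma 4.4 and shrinking the neighborhood gives $\liminf A^{-2p}I(A)\ge\gamma_d\Omega(2B)/|2B|^p=\kappa_d$. $\square$

## V. DETECTING CONVEX BODIES

### A. Frames and Pixels

Appendix IV proves the following.

**Lemma 5.1:** There is a constant $\beta_d\ge3$ with this property. For $0<r\le n/2$, there is a set of at most $C(n/r)^{e_d}\log^d(n/r)$ invertible affine maps, called *frames*, such that each $K\in\mathbb K_{n,r}$ has $\varphi^{-1}(K)\in\mathcal K_0$ for some frame $\varphi$.

Identify arrays with functions that are constant on pixels, and let Pix be the orthogonal projection onto these functions.

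**Lemma 5.2:** For $K\in\mathbb K_{n,r}$, we have $\|\mathrm{Pix}\,u_K\|\ge(1+\sqrt d/r)^{-d/2}$ and $\|\xi_K-u_K\|^2\le d^{3/2}/r$.

*Proof:* The pixels meeting $K$ lie in $K+\sqrt dB$, which is contained in a translate of $(1+\sqrt d/r)K$. So there are at most $(1+\sqrt d/r)^d|K|$ of them, and Cauchy–Schwarz gives the first bound. The second follows from $\|\xi_K-u_K\|^2=2(1-\|\mathrm{Pix}\,u_K\|)$. $\square$

### B. Verifying [ER-1] and [ER-2]

The function $I$ is continuous by Lemma 2.1c), and $I(A)=o(A^2)$. Hence (1.3) has a solution $\tau=\tau_n\ge a_n$, and $\tau\sim a_n$. Since $\tau-a_n=2I(\tau)/(\tau+a_n)$, Theorem 4.1 gives (1.2).

We verify both conditions with $\epsilon=b\tau^{-1/d}$, where $b$ is a large constant. Since $r\ge\log n\ge c\tau^2$, Lemma 5.2 gives
$$\|\tau\xi_K-\tau u_K\|\le C,\qquad K\in\mathbb K_{n,r}.\tag{5.1}$$
On $\mathcal K_0$, the quantity $\|u_K-u_{K'}\|^2$ is at most a constant times the Hausdorff distance. By the entropy bound, $\mathcal K_0$ splits into $N_0=\exp(O(\tau^{1-1/d}))$ *pieces*, on each of which the $u_K$ have diameter at most $\tau^{-1/d}$. Applying one affine map to all bodies preserves the distances between the $u_K$.

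*1) Covering:* For each frame and each piece, collect the arrays $\xi_K$ of those $K\in\mathbb K_{n,r}$ that lie in the image of the piece. By (5.1), each nonempty collection is a cluster. Lemma 2.1c) and Theorem 4.1 give $\operatorname{Cap}(\tau\Xi_i)\le I(\tau)+O(\tau^p)$. Lemma 5.1 gives
$$\log M\le e_d\log(n/r)+O(\tau^{1-1/d}).$$
Because $p<1-1/d$, equation (1.3) yields [ER-1].

*2) Packing:* Choose $k\in\{0,\dots,d-1\}$ with $(k+1)(d-k)=e_d$, and put $w=r\tau^{10}$. Consider the affine maps $f:[0,n]^k\to\mathbb R^{d-k}$ with coordinates
$$f_i(y)=\frac n2+w\tau^5\Big(z_{i0}+\sum_{j=1}^kz_{ij}\frac{y_j}n\Big),\qquad z_{ij}\in\mathbb Z\cap\Big[0,\frac n{4dw\tau^5}\Big].$$
Their number $M'$ obeys $\log M'\ge e_d\log(n/r)-O(\log\tau)$. For large $n$, each defines a parallelepiped
$$T_f=\{(y,y'):y\in[0,n]^k,\ |y'-f(y)|_\infty\le w\}\subset[0,n]^d.$$
A nonzero affine function with integer coefficients has absolute value at most $2\tau^{-5}$ on a fraction at most $4\tau^{-5}$ of $[0,1]^k$. Therefore $|T_f\cap T_{f'}|\le4\tau^{-5}|T_f|$ for $f\ne f'$.

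Let $\varphi_f$ map $[-\beta,\beta]^d$ onto $T_f$ by rescaling the coordinates and then adding $f(y)$ to $y'$. The slopes of $f$ are bounded, so $\varphi_f^{-1}$ is $C/w$-Lipschitz. Members of $\mathcal K_0$ have inradius at least $c$. Their images under $\varphi_f$ thus have inradius at least $cw\ge r$ and volume at least $c|T_f|$. By Lemma 5.2, images in different $T_f$ obey
$$\langle\xi_K,\xi_{K'}\rangle\le C\tau^{-5}+Cw^{-1/2}\le\epsilon^2/\tau^2.$$

By Lemma 2.1b), the vectors $\tau u_K$ of some piece have capacity at least $I(\tau)-\log N_0$. Take as clusters the arrays of the images of that piece under the $\varphi_f$. By (5.1) and Lemma 2.1c), passing to arrays loses only $O(\tau^p)$ in capacity. This gives [ER-2].

Theorem 3.1 now yields (1.1), and Theorem 1.2 is proved. $\square$

### C. Verifying [FT]

Appendix V proves the following.

**Lemma 5.3:** Each $K\in\mathbb K_{n,1}$ has a subset $\tilde K$ with $|\tilde K|\ge(1-C/\log^2n)|K|$, such that $\langle1_{\tilde K},X\rangle$ is a sum of $O(\log^{2d}n)$ entries of one table. The table does not depend on $K$, and it is computed from $X$ in $n^{e_d+o(1)}$ flops.

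Use $\xi_{\tilde K}$ as the surrogate for $\xi_K$. By Lemma 5.2 their distance is $O(1/\log n)$, which is eventually below $\epsilon/\tau$. Also $M\le n^{e_d+o(1)}$ and $\epsilon^2\tau^2=o(\log n)$. Theorem 3.2 gives Theorem 1.3. $\square$

## VI. OTHER CLASSES OF SHAPES

*Ellipsoids:* Restrict $\mathbb K_{n,r}$ to ellipsoids. Those in $\mathcal K_0$ split into $\tau^{O(1)}$ pieces of diameter $1/\tau$. Section V-B then applies with $\tau=a_n$ and $\epsilon=b(\log\tau)/\tau$, using one ellipsoid in each $T_f$. The risk is $\Phi(a_n-A)+O(a_n^{-1}\log^{3/2}a_n)$. For $d\ge4$, at amplitude $a_n+\log a_n$, the minimax risk thus tends to 0 over ellipsoids and to 1 over convex bodies.

*The Hardest Shapes:* Consider a closed, affine-invariant family of convex bodies containing no ellipsoid. Inequality (4.1) is strict for each member, so the finite cover in Section IV-C gives a constant below $\kappa_d$. The covering argument then gives a strictly smaller second-order term. The least favorable objects are therefore small perturbations of ellipsoids.

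*Objects One Pixel Thick:* For $r=1$ we obtain the order of the second term, but not its constant. By Lemma 5.2, $\xi_K$ is a Lipschitz function of $u_K$. Each frame therefore splits into $\exp(O(\epsilon^{-m}))$ clusters, each with capacity at most $\epsilon^2\tau^2/2$. Taking $\epsilon=a_n^{-2/(d+1)}$ gives [ER-1] with $\tau=a_n+Ca_n^{(d-3)/(d+1)}$. The subclass $\mathbb K_{n,\log n}$ supplies a lower bound. So the amplitude needed for risk $1/2$ exceeds $a_n$ by an amount of exact order $a_n^{(d-3)/(d+1)}$.

## APPENDIX I
## PROOF OF THEOREM 3.1

Put $\lambda=2\sqrt{\log(1/\epsilon)}$. Our assumptions imply
$$1\le\lambda\le\tau/2,\qquad\max\{1,\log(1/\epsilon)\}\le\epsilon\tau,\qquad\Phi(-\lambda)\le\epsilon^2.$$

Let $\pi$ be a finitely supported prior on a cluster, and let $0<b\le2\tau$. The likelihood ratio of the mixture at amplitude $b$ is
$$\Lambda(x)=\sum_{\xi'}\pi(\xi')\exp(b\langle\xi',x\rangle-b^2/2).$$
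For $\xi$ in the cluster, write
$$\log\Lambda(x)=b\langle\xi,x\rangle-b^2/2+G(x),\qquad G(x)=\log\sum_{\xi'}\pi(\xi')\exp(b\langle\xi'-\xi,x\rangle).\tag{I.1}$$
The function $G$ is $b\epsilon$-Lipschitz. Its mean under $P_{b\xi}$ is $-D$, where $D$ is the divergence of $P_{b\xi}$ from the mixture. Gaussian concentration gives
$$P_{b\xi}\{|G+D|>2\epsilon\tau\lambda\}\le2\epsilon^2.\tag{I.2}$$

*Upper Bound:* Take $b=\tau$. Give each $\Xi_i$ the prior of Lemma 2.1d), so that $D\le\operatorname{Cap}(\tau\Xi_i)+1$ for every $\xi\in\Xi_i$. Reject when
$$\max_i\Lambda_i(X)\ge M/\epsilon.$$
By Markov's inequality, the type I error is at most $\epsilon$.

Let $X=A\xi+Z$, with $\xi\in\Xi_i$ and $|A-\tau|\le\lambda$. Since $\langle\xi'-\xi,\xi\rangle=-\|\xi'-\xi\|^2/2$, the values $G(A\xi+Z)$ and $G(\tau\xi+Z)$ differ by at most $\tau\lambda\epsilon^2/2$. Hence, with probability at least $1-2\epsilon^2$,
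$$G(X)\ge-D-3\epsilon\tau\lambda.\tag{I.3}$$
On this event, (I.1) and [ER-1] give
$$\log\Lambda_i\ge\tau(\langle\xi,X\rangle-\tau)+\log M-5\epsilon\tau\lambda.$$
Acceptance then forces $\langle\xi,X\rangle<\tau+6\epsilon\lambda$. So the type II error is at most $\Phi(\tau-A+6\epsilon\lambda)+2\epsilon^2$, which proves (3.1) in this range.

The statistic is nondecreasing in every pixel and $\xi\ge0$, so the type II error is nonincreasing in $A$. This covers $A>\tau+\lambda$. For $A<\tau-\lambda$, the risk is at most $1+\epsilon$ while $\Phi(\tau-A)\ge1-\epsilon^2$.

*Lower Bound:* The function $R$ is nonincreasing, because rescaling the data and adding independent noise simulates any smaller amplitude. So it suffices to treat $|A-\tau|\le\lambda$.

After translation, corresponding points of $A\Xi_i'$ and $\tau\Xi_i'$ are within $\lambda\epsilon$. Both sets have capacity at most $2\tau^2\epsilon^2$. By Lemma 2.1c), their capacities differ by at most $\epsilon\tau\lambda$. We may therefore choose a finite subset of $A\Xi_i'$ whose capacity $D_i$ obeys
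$$\log M'+D_i\ge\tau^2/2-3\epsilon\tau\lambda.$$
Let $\pi_i$ be its optimal prior, viewed as a prior on $\Xi'_i$, and form $\Lambda_i$ with $b=A$. For $\xi$ in the support of $\pi_i$, Lemma 2.1d) gives $D=D_i$. Using (I.2) and $A^2+\tau^2\ge2A\tau$, we have, with $P_{A\xi}$-probability at least $1-2\epsilon^2$,
$$\log\Lambda_i\le A(\langle\xi,X\rangle-\tau)+\log M'+5\epsilon\tau\lambda.$$
Put $\tau'=\tau-14\epsilon\lambda$. Since $A\ge\tau/2$, on this event $\langle\xi,X\rangle\le\tau'$ implies $\Lambda_i\le\epsilon^2M'$.

Let $L_\xi=dP_{A\xi}/dP_0$ and $q=\Phi(\tau'-A)$, and define
$$Y_i=1\{\Lambda_i\le\epsilon^2M'\}\sum_\xi\pi_i(\xi)L_\xi\,1\{\langle\xi,X\rangle\le\tau'\}.$$
The preceding paragraph gives $E_0Y_i\ge q-2\epsilon^2$. The first indicator gives $E_0Y_i^2\le\epsilon^2M'$.

For $\xi,\xi'$ in different clusters, put $\rho=\langle\xi,\xi'\rangle\in[0,\epsilon^2/\tau^2]$. A change of measure gives
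$$E_0\big[L_\xi L_{\xi'}1\{\langle\xi,X\rangle\le\tau',\ \langle\xi',X\rangle\le\tau'\}\big]\le\exp(A^2\rho)\,P\{\langle\xi,Z\rangle\le\tau'-A,\ \langle\xi',Z\rangle\le\tau'-A\}.$$
The derivative of the last probability in $\rho$ is a bivariate normal density, which is at most $1/(2\pi\sqrt{1-\rho^2})$. The probability is therefore at most $q^2+\rho$. Thus $E_0Y_iY_j\le q^2+C\epsilon^2$ for $i\ne j$.

It follows that the average $\bar Y$ obeys $E_0(\bar Y-q)^2\le C\epsilon^2$. The average $\bar\Lambda\ge\bar Y$ is the likelihood ratio of a prior on $\Xi$. Bounding the minimax risk by the Bayes risk,
$$R(A)\ge E_0\min(1,\bar\Lambda)\ge q-E_0|\bar Y-q|\ge\Phi(\tau-A)-C\epsilon\lambda.\qquad\square$$

## APPENDIX II
## PROOF OF THEOREM 3.2

The statistic below is again nondecreasing in each pixel, so only $|A-\tau|\le\lambda$ needs attention. In that range, $P_{A\xi}$ and $P_{A\tilde\xi}$ are within $2\epsilon$ in total variation. By Lemma 2.1b) and c), the surrogates satisfy [ER-1] with $2\epsilon$ in place of $\epsilon$. After doubling $\epsilon$, we may thus assume $\tilde\xi=\xi$.

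For each cluster, draw $N=\lceil\exp(19\epsilon^2\tau^2)\rceil$ independent templates from its prior, independently of $X$. In the test of Appendix I, replace $\Lambda_i$ by the average $\hat\Lambda_i$ of their likelihood ratios. The flop count is as claimed. Since $E_0\hat\Lambda_i=1$, the type I error is still at most $\epsilon$.

Under $P_{A\xi}$ with $\xi\in\Xi_i$, this replaces $\exp G(X)$ by an average of $N$ terms $\exp(\tau\langle\xi'-\xi,X\rangle)$. Given $X$, they are independent with mean $\exp G(X)$. Because $\langle\xi'-\xi,\xi\rangle\le0$, each has second moment at most $\exp(2\epsilon^2\tau^2)$. The mean squared error is therefore at most $\exp(2\epsilon^2\tau^2)/N$.

We have $D\le\epsilon^2\tau^2/2+1$ and $\lambda\le2\epsilon\tau$, so (I.3) implies $G(X)\ge-8\epsilon^2\tau^2$. By Chebyshev's inequality, the probability that (I.3) holds and $\hat\Lambda_i<\Lambda_i/2$ is at most
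$$4\exp(18\epsilon^2\tau^2)/N\le4\epsilon.$$
The factor 2 moves the bound on $\langle\xi,X\rangle$ in Appendix I by $(\log2)/\tau\le\epsilon$. So (3.1) persists. $\square$

## APPENDIX III
## PROOF OF LEMMAS 4.3 AND 4.4

For $x\in\mathbb R^m$, $h>0$, and a positive definite matrix $H$, call $E=x+hH^{-1/2}Q$ a *cell*. Write $\theta E$ for its concentric dilate by $\theta$. From $|E|=h^m(\det H)^{-1/2}$ we get
$$(h^2|E|)^p=|E|(\det H)^{1/(d+1)}.\tag{III.1}$$

### A. Lemma 4.3

*Step 1: Nearly quadratic functions.* Fix $0<\theta<1$. Let $\psi$ be smooth, supported in the interior of $Q$, and equal to 1 on $\theta Q$. Choose $\eta_0>0$ so that $g_0-4\eta_0\psi$ is convex. Let $\mathcal G$ be the set of convex functions on $Q$ within $\eta_0$ of $g_0$. For $g\in\mathcal G$, define
$$\hat g=\max(g-2\eta_0,\ g_0-4\eta_0\psi)\ \text{ on }Q,\qquad\hat g=g_0\ \text{ elsewhere}.$$
This function equals $g_0$ off the support of $\psi$, so it is locally convex and lies in $\mathcal F_0$. On $\theta Q$ it equals $g-2\eta_0$. Hence
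$$\mathcal C(s,\mathcal G,\theta Q)\le\gamma_ds^p.\tag{III.2}$$

*Step 2: Arbitrary convex functions.* Let $V\subset\mathbb R^m$ be an open ball and $O\subset V$ an open set. Let $f_0$ be convex and $L$-Lipschitz on $V$. Let $\mathcal F(\eta)$ be the set of convex $L$-Lipschitz functions on $V$ within $\eta$ of $f_0$. We claim that for each $\zeta>0$, some $\eta\in(0,1)$ gives
$$\mathcal C(s,\mathcal F(\eta),O)\le\Big(\gamma_d\int_O(\det D^2f_0)^{1/(d+1)}+\zeta\Big)s^p\quad\text{for all }s.\tag{III.3}$$

Fix $0<t<1$. Set $\theta=1-t$, $H(x)=D^2f_0(x)+t\,\mathrm{Id}$, and $\nu_t=(\det H)^{1/(d+1)}$. The trace of $D^2f_0$ is integrable, since $f_0$ is convex and Lipschitz. By the arithmetic–geometric mean inequality, so is $\nu_t$.

Almost every $x\in O$ is a Lebesgue point of $\nu_t$ at which $f_0$ has a second-order Taylor expansion. At such a point, put $S=H(x)^{-1/2}$ and $E=x+hSQ$. To each $f$ associate
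$$g_f(y)=h^{-2}\big[f(x+hSy)-f_0(x)-h\langle\nabla f_0(x),Sy\rangle\big]+t|Sy|^2/2.$$
For all small $h$, we have
$$E\subset O,\qquad\sup_Q|g_{f_0}-g_0|\le\eta_0/2,\qquad|E|\nu_t(x)\le\int_E(\nu_t+t).$$
If also $\eta\le h^2\eta_0/2$, then $g_f\in\mathcal G$ for all $f\in\mathcal F(\eta)$. Moreover, $\int_{\theta E}|f-f'|=h^2|E|\int_{\theta Q}|g_f-g_{f'}|$. So (III.1) and (III.2) give
$$\mathcal C(s,\mathcal F(\eta),\theta E)\le\gamma_ds^p\int_E(\nu_t+t).$$

Discard a set of centers of measure at most $t$, outside which $D^2f_0$ is bounded. The remaining cells have bounded eccentricity. By Vitali's covering theorem, finitely many disjoint such cells $E_j$ cover all of $O$ except measure $2t$. Choose $\eta$ small enough for all of them. Subadditivity, with (4.3) applied to $O\setminus\bigcup_j\theta E_j$, gives
$$s^{-p}\mathcal C(s,\mathcal F(\eta),O)\le\gamma_d\int_O(\nu_t+t)+C_{\mathcal F(1)}(2t+mt|O|)^p.$$
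As $t\to0$, dominated convergence gives (III.3).

*Step 3: Bodies.* Translate so that $K\supset4\rho B$ for some $\rho>0$. For $x\in\partial K$, let $V$ be the open ball of radius $\rho$ about $0$ in $x^\perp$, and consider the open half-cylinder $\{y+tx:y\in V,\ t>0\}$. A body $K'$ close to $K$ contains $3\rho B$. Its boundary in this half-cylinder is thus, up to sign, the graph of a convex function on $V$. These functions are uniformly Lipschitz, and converge uniformly as $K'\to K$.

Finitely many half-cylinders cover $\partial K$. Partition $\partial K$ into Borel sets, one in each half-cylinder, and project them to the bases. Enlarge the projections to open sets $O_j$, keeping the sum of the integrals in (III.3) arbitrarily close to $\Omega(K)$.

The parts of the half-cylinders over the $O_j$ form an open cover of $\partial K$. Their union therefore contains $K\triangle K'$ for all $K'$ close enough to $K$. Summing (III.3) over $j$ proves the lemma. $\square$

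### B. Lemma 4.4

The lower half of $\partial(2B)$ is the graph of $f_0(x)=-\sqrt{4-|x|^2}$. Fix $0<\theta<1$. By continuity and Vitali's theorem, there are finitely many disjoint cells $E_j\subset\{|x|<2\theta\}$, with centers $x_j$, matrices $H_j=D^2f_0(x_j)$, and arbitrarily small $h_j$, such that $D^2f_0\succeq\theta H_j$ on $E_j$ and
$$\sum_j|E_j|(\det H_j)^{1/(d+1)}\ge\theta\int_{|x|<2\theta}(\det D^2f_0)^{1/(d+1)}.$$
For any $f_j\in\mathcal F_0$, put
$$f(x)=f_0(x)+\theta\sum_jh_j^2\,(f_j-g_0)\big(H_j^{1/2}(x-x_j)/h_j\big).$$
On $E_j$, this is a rescaled copy of $f_j$ plus the convex function $f_0-\theta\langle x-x_j,H_j(x-x_j)\rangle/2$. Near $\partial E_j$ and outside the cells, it equals $f_0$. So $f$ is convex, and $|f-f_0|\le C\max_jh_j^2$.

Modify the upper half of the sphere independently in the same way. For small $h_j$, all the resulting bodies are convex and lie in $\mathcal N$. The modifications occupy disjoint regions, so
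$$\mathcal C(s,\mathcal N)\ge2\sum_j\mathcal C_0(\theta sh_j^2|E_j|).$$
Divide by $s^p$ and let $s\to\infty$, using Lemma 4.2 and (III.1). Then let $\theta\to1$. $\square$

## APPENDIX IV
## PROOF OF LEMMA 5.1

By John's theorem, $x+TB\subset K\subset x+dTB$ for some point $x$ and matrix $T$. Apply Cholesky factorization with diagonal pivoting to $TT^{\mathsf T}$. After permuting coordinates, we may take $T$ lower triangular, with $T_{11}\ge\dots\ge T_{dd}>0$ and $|T_{ij}|\le T_{jj}$. Since $K\subset[0,n]^d$, we have $T_{11}\le n$. Since $K$ contains a ball of radius $r$, the smallest singular value of $T$ is at least $r/d$, and so $T_{dd}\ge r/d$.

Let $b_j$ be the power of 2 with $b_j\le T_{jj}<2b_j$, and put $b_0=n$. Let $U_{ij}=T_{ij}/T_{jj}$ and $\Delta=\operatorname{diag}(b_1,\dots,b_d)$. The map $\psi(y)=x+U\Delta y$ obeys $B\subset\psi^{-1}(K)\subset2dB$.

In homogeneous coordinates indexed by $0,\dots,d$, the affine map $V=\Delta^{-1}\psi$ is a unit lower triangular matrix with $|V_{ij}|\le b_j/b_i$. Integer row operations give $V=\Gamma W$. Here both factors are unit lower triangular, $\Gamma$ is integral, and the entries of $W$ below the diagonal lie in $[0,1)$. Since $W^{-1}$ has bounded entries and the $b_j$ are nonincreasing, $|\Gamma_{ij}|\le Cb_j/b_i$.

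Take $\varphi=\Delta\Gamma$ as the frame. The body $\varphi^{-1}(K)=W\psi^{-1}(K)$ has volume at least $\omega_d$ and lies in $\beta_dB$, for a suitable $\beta_d\ge3$.

There are $d!$ permutations and $O(\log^d(n/r))$ choices of $(b_j)$. For each, the number of matrices $\Gamma$ is at most
$$C\prod_{0\le j<i\le d}\frac{b_j}{b_i}=C\prod_{k=0}^{d-1}\Big(\frac{b_k}{b_{k+1}}\Big)^{(k+1)(d-k)}\le C\Big(\frac{b_0}{b_d}\Big)^{e_d}\le C'\Big(\frac nr\Big)^{e_d},$$
because $\max_k(k+1)(d-k)=e_d$. $\square$

## APPENDIX V
## PROOF OF LEMMA 5.3

Put $\rho=(\log n)^{-3}$ and take $n$ large. A *box* is a rectangular parallelepiped in $[0,n]^d$ of any orientation. Dilates of boxes are concentric.

*Generators:* Apply Lemma 5.1, with $r=\rho/2$, to the boxes whose sides are all at least $\rho$. In its frame, such a box has the form $x+T[-1,1]^d$, with $x$, $T$, and $T^{-1}$ bounded. Within each frame, group the boxes by rounding the entries of $x$ and $T$ to multiples of $c\rho$. For small $c$, two boxes $P,P_0$ in one group obey
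$$(1-\rho)P\subset(1-\rho/2)P_0\subset P.$$
Fix one $P_0$ per group and put $g(P)=(1-\rho/2)P_0$. This defines $n^{e_d+o(1)}$ generators.

*The Table:* In order of increasing volume, assign to each generator $G$ a subset $\tilde G$, and store $\langle1_{\tilde G},X\rangle$.

1) If all sides of $G$ are at most $4\rho$, put $\tilde G=G$. It meets $O(1)$ pixels.
2) Otherwise, if all sides are at least $\rho$, halve the longest side to get boxes $P_1,P_2$. Put $\tilde G=\widetilde{g(P_1)}\cup\widetilde{g(P_2)}$. This costs one addition.
3) In the remaining case, put $\tilde G=\emptyset$.

Each entry costs $O(1)$ flops.

*Accuracy:* Let $P$ have all sides at least $2\rho$, and follow the recursion from $g(P)$. The shortest side of a box is its minimal width, which is monotone under inclusion. So at depth $j$ all sides are at least $2\rho(1-\rho)^{j+1}$. This exceeds $\rho$ whenever $j=O(\log n)$. The volume at least halves at each step, so every branch ends in case 1) within $d\log_2(n/\rho)$ steps. Each step loses a fraction at most $d\rho$ of the volume. Thus $\widetilde{g(P)}$ fills all but a fraction $O(\log^{-2}n)$ of $P$.

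Finally, let $K\in\mathbb K_{n,1}$. Its John ellipsoid has semi-axes at least $1/d$. Use the grid aligned with those axes, whose mesh in each direction is the semi-axis divided by $\log^2n$. Its boxes have all sides at least $2\rho$. In coordinates where $B\subset K\subset dB$, the grid boxes contained in $K$ cover $(1-\sqrt d/\log^2n)K$, and there are $O(\log^{2d}n)$ of them. Let $\tilde K$ be the union of the sets $\widetilde{g(P)}$ over these boxes. $\square$
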